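\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\G}{\mathbf{G}}
\newcommand{\sch}{\mathbf{S}}
\newcommand{\hard}{\mathbf{H}}
\newcommand{\Lab}{\mathbf{L}}
\newcommand{\ddef}{\mathbf{def}}
\newcommand{\strat}{\mathit{strat}}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\IRI}{\mathsf{IRI}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Any}{\mathit{Any}}
\newcommand{\EMPTY}{\mathsf{EMPTY}}
\newcommand{\AND}{\mathop{\mathsf{AND}}}
\newcommand{\OR}{\mathop{\mathsf{OR}}}
\newcommand{\NOT}{\mathop{\mathsf{NOT}}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Fam}{\mathit{Fam}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Maximal and Minimal Semantics of Stratified Shapes Schemas
Are One Exponential Apart}
\author{Claude}
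\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Shapes schemas, the formal core of ShEx~2.0, resolve recursion by taking the
maximal solution. The minimal solution gives an equally sound semantics. We
determine what depends on this choice, for schemas with stratified negation,
arbitrary triple expressions and no inverse properties.

The two semantics define the same shapes: a schema of size $s$ with $m$ labels
can be translated from either one to the other, with size $2^{\poly(s)}$ and
$2^m+m$ labels. The exponential cannot be avoided in either direction. There are
schemas with $m$ labels, size $O(m)$ and no Boolean operator for which every
translation needs $2^{m-2}-1$ labels, however many strata it uses and however
large its definitions are. If no triple expression associates two different
labels with one property, then a translation of linear size exists.
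\end{abstract}

\section{Introduction}

A recursive schema can have several solutions on a cyclic RDF graph. When
Boneva, Labra Gayo and Prud'hommeaux defined shapes schemas~\cite{BLP}, they
observed that the maximal and the minimal solution both lead to a sound
semantics, and adopted the maximal one because applications call for it. ShEx
validators follow that decision, whereas the discussion on recursion in
\textsc{shacl} is moving towards the minimal solution~\cite{Common}. Both are
useful. Two issues may well be related to each other, but a software package
should not count as buildable only because it can be built with itself.

What does a user lose when the language has made the other choice? One expects
the answer to be ``nothing''. The complement of a least fixed point is the
greatest fixed point of the dual operator, and shapes schemas have stratified
negation. This argument, however, needs the dual operator to be written in the
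language, and triple expressions come with no dual constructs. Writing the dual
with two negations is not allowed, as it puts negation inside recursion.

\paragraph{Contributions.}
We work with the language of~\cite{BLP}, so all schemas have stratified negation
and no inverse properties (Sect.~\ref{sec:schemas}). We show that a schema of
size $s$ with $m$ labels can be translated between the two semantics, in either
direction, into one of size $2^{\poly(s)}$ with $2^m+m$ labels. For
deterministic triple expressions, linear size is enough
(Sect.~\ref{sec:upper}). We then show that $2^{m-2}-1$ labels can be necessary
in each direction, already for schemas of size $O(m)$ without Boolean operators
(Sect.~\ref{sec:lower}). Thus each semantics is exponentially more succinct than
the other, and the worst-case number of labels is $\Theta(2^m)$. We end with the
questions that remain open (Sect.~\ref{sec:concl}).

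\paragraph{Related Work.}
The closest work is by Ahmetaj et al.~\cite{Common}. They apply fixed point
duality~\cite{AN} to a simple shape language, whose modalities $\exists p$ and
$\forall p$ are dual to each other, and obtain a linear translation between the
two semantics. They extend the correspondence to fragments of ShEx and
\textsc{shacl}. We treat all triple expressions, and our lower bound shows that
no polynomial translation extends to them. We know of no earlier lower bound on
the cost of changing the semantics of a shape language.

The view of triple expressions as expressions over bags, and their encoding in
Presburger arithmetic, come from Staworko et al.~\cite{ICDT}. Presburger
definable sets are exactly the semilinear sets~\cite{GS}, and a block of
existential quantifiers can be eliminated at singly exponential
cost~\cite{HKMMZ}. These results do not directly give our upper bound. The sets
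that we must complement have exponential dimension, and every atom of the
resulting formula has to be monotone in the typing. We use instead the flatness,
sensitivity and Steinitz theorems of integer programming, which are stated where
they are needed. The lower bound borrows from tame congruence theory~\cite{HM}
the idea of working with an idempotent map whose image is minimal.

\paragraph{Introductory Example.}
A package names one toolchain for each of $n$ platforms, using the properties
$a_1,\dots,a_n$, and lists its components using the property $p$. A component
uses $a_j$ to name the library that it needs on platform $j$. Toolchains and
libraries are packages too. A package is buildable (shape $W$) if for each
component there is a platform on which both the toolchain and the library are
buildable. This is the schema $\hard_n$ below, in which $1\le j\le n$ and $\Val$
is satisfied by every node.
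\begin{align*}
W &\to \big((a_1@W \,;\, p@X_1[0;*]) \mid a_1@\Any\big)\,;\,\cdots\,;\,
       \big((a_n@W \,;\, p@X_n[0;*]) \mid a_n@\Any\big)\\
X_j &\to a_j@W \,;\, (\IRI-\{a_j\})@\Any[0;*]\\
\Any &\to \Val
\end{align*}
Take $n=2$ and the graph
\begin{center}
\begin{tabular}{l}
\textsf{ex:cc} $a_1$ \textsf{ex:cc} ; $a_2$ \textsf{ex:none} ; $p$ \textsf{ex:core} .\\
\textsf{ex:core} $a_1$ \textsf{ex:lib} .\\
\textsf{ex:lib} $a_1$ \textsf{ex:none} ; $a_2$ \textsf{ex:none} .
\end{tabular}
\end{center}
The node \textsf{ex:lib} has no component, so it has shape $W$. The node
\textsf{ex:cc} is its own toolchain. It has shape $W$ in the maximal solution
but not in the minimal one.

To obtain the minimal reading from a ShEx validator, we can describe the
packages that fail, and then negate. A well-formed package fails if, for some
set $B$ of platforms, all its toolchains outside $B$ fail and one component
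fails all the $X_j$ with $j\in B$. A triple pattern tests only one label, so
this description uses a label for every set $B$. We shall see that about $2^n$
labels are needed whatever the method.

\paragraph{The RDF Graph Model.}
A graph $\G$ is a finite set of triples $(v,p,o)$. The subject $v$ is an
\textsc{iri} or a blank node, the predicate $p$ belongs to the set $\IRI$ of
\textsc{iri}s, and the object $o$ is an \textsc{iri}, a literal or a blank node.
The nodes of $\G$ are its subjects and objects. The neighbourhood of $v$ is the
set of triples with subject $v$. We write $[n]$ for $\{1,\dots,n\}$ and
$\|\cdot\|$ for the maximum norm.

\section{Shapes Schemas}
\label{sec:schemas}

We recall the language of~\cite{BLP}. A schema $\sch=(\Lab,\ddef)$ gives a shape
expression $\ddef(L)$ for each label $L$ of a finite set $\Lab$. A \emph{typing}
$T$ is a set of pairs $(v,L)$ made of a node and a label.

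\paragraph{Triple Expressions.}
These are given by the grammar
\[
E ::= P@L \quad\big|\quad \EMPTY \quad\big|\quad (E\mid E)
\quad\big|\quad (E\,;E) \quad\big|\quad E[a;b]
\]
with $P\subseteq\IRI$, $L\in\Lab$, $a\in\N$ and $b\in\N\cup\{*\}$. Under a
typing $T$, a set of triples $N$ \emph{matches}
\begin{itemize}
\item the pattern $P@L$ if $N=\{(v,p,o)\}$ with $p\in P$ and $(o,L)\in T$;
\item $\EMPTY$ if $N=\emptyset$, and $E_1\mid E_2$ if it matches $E_1$ or $E_2$;
\item $E_1;E_2$ if it is the disjoint union of a set that matches $E_1$ and a
set that matches $E_2$;
\item $E[a;b]$ if it is the disjoint union of $k$ sets that match $E$, for some
$a\le k\le b$, where $*$ stands for infinity.
\end{itemize}

\paragraph{Shape Expressions.}
A shape expression combines atoms with $\AND$, $\OR$ and $\NOT$. An atom is
either a triple expression, to be matched by the neighbourhood of the node, or a
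value description. The latter is a set of admissible \textsc{iri}s and literals
that also admits either all blank nodes or none. We write $T,v\vdash S$ when $v$
satisfies $S$ under $T$. Negations are always pushed down to the atoms, which
costs at most a constant factor.

The \emph{size} of an expression or a schema is its number of symbols, with
cardinalities written in binary. A label, a property set or a value description
counts as one symbol. The property sets that we construct are Boolean
combinations, of linear length, of the given ones.

\paragraph{The Two Semantics.}
A \emph{stratification} assigns a number $\strat(L)$ to each label, so that
$\strat(L')\le\strat(L)$ whenever $L'$ occurs in $\ddef(L)$, with strict
inequality if it occurs under $\NOT$. All our schemas have a stratification.
Given a typing $T$ for the strata below $i$, the operator of stratum $i$ is
\[
F(X)=\{(v,L) \mid \strat(L)=i \text{ and } T\cup X,v\vdash\ddef(L)\}.
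\]
It is monotone on the typings $X$ that use only labels of stratum $i$.

\begin{definition}[maximal and minimal semantics]
The typing $\Max(\G,\sch)$ is obtained by going through the strata in increasing
order and adding each time the greatest fixed point of $F$. The typing
$\Min(\G,\sch)$ is obtained in the same way with least fixed points.
\end{definition}

By the Knaster--Tarski theorem, $\Max(\G,\sch)$ is the maximal correct typing
of~\cite{BLP}. Neither typing depends on the
stratification~\cite{ABW,BLP,Common}. Both are \emph{supported}: $(v,L)\in T$
iff $T,v\vdash\ddef(L)$. Two labels, each taken with its own schema and
semantics, are \emph{equivalent} if they hold at the same nodes in every graph.

\paragraph{Bag Expressions.}
A \emph{bag expression} $R$ over a finite alphabet $\mathcal A$ is built like a
triple expression, but from letters, $\EMPTY$ and a constant $\bot$. It denotes
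a set of bags $\sem R\subseteq\N^{\mathcal A}$. A letter denotes its unit
vector, $\EMPTY$ the zero vector, and $\bot$ no bag. The operator $\mid$ is
union, the operator $;$ is elementwise sum, and repetition is iterated sum. A
choice with no alternative stands for $\bot$.

\begin{lemma}
\label{lem:assign}
Let $E$ be obtained from $R$ by replacing $\bot$ with a pattern whose property
set is empty, and each letter $a$ with a triple expression $E_a$ that only
singletons match. Then $N$ matches $E$ iff one can assign to every $t\in N$ a
letter $a$ such that $\{t\}$ matches $E_a$, in such a way that the bag of
assigned letters is in $\sem R$.
\end{lemma}
\begin{proof}
By induction on $R$. Given an assignment, every splitting of $N$ decomposes its
bag as a sum, and every such decomposition comes from a splitting of $N$.\qed
\end{proof}

In particular, any triple expression can be read as a bag expression whose
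letters are its occurrences of patterns.

\section{Translation between the Two Semantics}
\label{sec:upper}

For every set $M\subseteq\Lab$ we introduce a label $\overline M$, meaning that
the node has none of the labels in $M$. Accordingly, for a typing $T$ we let
\[
\overline T=\{(v,\overline M)\mid (v,L)\notin T\text{ for all }L\in M\}.
\]
The main task is to express that a triple expression is \emph{not} matched under
$T$, using $\overline T$ and no negation.

\subsection{Profiles of Neighbourhoods}

Fix a triple expression $E$ of size $s$, and let $P_1@L_1,\dots,P_q@L_q$ be its
occurrences of patterns. Given $T$, let $\mu(t)\subseteq[q]$ be the set of
patterns matched by the triple $t$. The \emph{profile} of a set of triples $N$
is the bag $x$ over the alphabet $2^{[q]}$ in which $x_A$ is the number of
$t\in N$ with $\mu(t)=A$. We put
\[
z_A(x)=\sum_{B\subseteq A}x_B \qquad\text{and}\qquad |x|=z_{[q]}(x).
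\]
So $z_A(x)$ counts the triples that match no pattern outside $A$. We write
$x\preceq x'$ if $|x|=|x'|$ and $z_A(x)\le z_A(x')$ for all $A$. A set of bags
is \emph{closed} if it is upward closed for $\preceq$. Closed sets can be tested
with the new labels.

\begin{lemma}
\label{lem:closed}
Let $R$ be a bag expression over $2^{[q]}$ such that $\sem R$ is closed. There
is a triple expression, larger than $R$ by a factor $O(2^q)$, that is matched by
$N$ under $\overline T$ iff the profile of $N$ under $T$ is in $\sem R$. It uses
only labels $\overline M$ with $M\subseteq\{L_1,\dots,L_q\}$.
\end{lemma}
\begin{proof}
For $K\subseteq[q]$, let $P^K$ be the set of those $p$ such that
$\{j\mid p\in P_j\}=K$. Let $E_A$ be the choice, over all $K\subseteq[q]$, of
the patterns $P^K@\overline{\{L_j\mid j\in K\setminus A\}}$. Then $\{t\}$
matches $E_A$ under $\overline T$ iff $\mu(t)\subseteq A$. In $R$, replace each
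letter $A$ by $E_A$, and $\bot$ by $\emptyset@\overline\emptyset$.

By Lemma~\ref{lem:assign}, $N$ matches the result iff we can choose sets
$A_t\supseteq\mu(t)$ whose bag $x'$ is in $\sem R$. Let $x$ be the profile of
$N$. Any such choice has $x'\preceq x$, and so implies $x\in\sem R$. Conversely,
if $x\in\sem R$ then we choose $A_t=\mu(t)$.\qed
\end{proof}

Next we describe matching by linear inequalities, along the lines
of~\cite{ICDT}. What matters is that the number of unknowns stays small,
although profiles have $2^q$ coordinates.

\begin{lemma}
\label{lem:systems}
There are at most $2^s$ systems of inequalities in $d\le s$ unknowns such that a
set with profile $x$ matches $E$ iff one of the systems has an integer solution.
Each system has $2^{O(s)}$ inequalities $c\cdot u\ge b(x)$, where $b(x)$ is a
constant, some $z_A(x)$, or $-|x|$. All coefficients and constants are integers
of absolute value at most $2^s$.
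\end{lemma}
\begin{proof}
Take an unknown $u_H\ge0$ for every occurrence $H$ of a sub-expression, and
write $u_j$ for the unknown of the $j$-th pattern. Require $u_E=1$ and
\begin{itemize}
\item $u_{H_1}=u_{H_2}=u_H$ if $H=H_1;H_2$;
\item $u_{H_1}+u_{H_2}=u_H$ if $H=H_1\mid H_2$;
\item $a\,u_H\le u_{H_1}\le b\,u_H$ if $H=H_1[a;b]$ with $b$ finite;
\item either $u_H=u_{H_1}=0$, or $u_H\ge1$ and $u_{H_1}\ge a\,u_H$, if
$H=H_1[a;*]$.
\end{itemize}
Each way of resolving the alternatives in the last item gives one system. Read
$E$ as a bag expression over $[q]$. By induction on $H$, a bag is a sum of $k$
bags of $\sem H$ iff it extends to an integer solution, with $u_H=k$, of the
constraints listed for $H$ and its sub-expressions. So the solutions project
onto exactly the bags $(u_1,\dots,u_q)$ of $\sem E$.

By Hall's theorem, the triples can be assigned to patterns that they match, with
exactly $u_j$ triples for pattern $j$, iff
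\[
\sum_{j\in A}u_j\ge z_A(x)\ \text{ for all }A\subseteq[q],
\qquad\text{and}\qquad -\sum_{j\in[q]}u_j\ge-|x|.
\]
We add these inequalities to every system and apply
Lemma~\ref{lem:assign}.\qed
\end{proof}

\subsection{Systems without Integer Solutions}

A system in $d$ unknowns may need $2^d$ of its inequalities to exclude all
integer solutions~\cite{Doignon}. Listing the subsystems of that size would cost
a second exponential. We avoid this by excluding one residue class at a time,
using the recursion of Lenstra's algorithm~\cite{Lenstra}.

We rely on the \emph{flatness theorem}~\cite[Theorem~18.7]{Schrijver}. Suppose
that a finite system of inequalities with integer coefficients in $d$ unknowns
has real solutions but no integer one. Then, for some non-zero $c\in\Z^d$, the
values of $c\cdot u$ on the real solutions lie in an interval of length at most
$w_d=2d(d+1)2^{d(d-1)/4}$.

\begin{lemma}
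\label{lem:residue}
Let $\Sigma$ be a finite system of inequalities with integer coefficients in $d$
unknowns that has no integer solution. For every integer $\kappa>w_d$ and every
$r\in\Z^d$, some subsystem of at most $d^2+d+1$ inequalities has no solution in
$r+\kappa\Z^d$.
\end{lemma}
\begin{proof}
By induction on $d$. If $\Sigma$ has no real solution, which covers the case
$d=0$, then $d+1$ inequalities suffice by Helly's theorem. Otherwise take $c$
from the flatness theorem. By linear programming duality and Carath\'eodory's
theorem, each of the two bounds on $c\cdot u$ follows from at most $d$
inequalities. Let $\Sigma_0$ consist of these at most $2d$ inequalities.

If $\Sigma_0$ has no solution in $r+\kappa\Z^d$, we are done. Otherwise let $r'$
be such a solution. For any other one $u$, the number $c\cdot(u-r')$ is a
multiple of $\kappa$ of absolute value less than $\kappa$, so it is zero. Let
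the columns of $\mathsf B$ be a basis of the lattice
$\{u\in\Z^d\mid c\cdot u=0\}$. Then all solutions of $\Sigma_0$ in
$r+\kappa\Z^d$ have the form $r'+\mathsf Bu'$ with $u'\in\kappa\Z^{d-1}$.

Substituting $r'+\mathsf Bu'$ for $u$ in $\Sigma$ gives a system in $d-1$
unknowns with no integer solution. By induction, at most $d^2-d+1$ of its
inequalities exclude all of $\kappa\Z^{d-1}$. The corresponding inequalities of
$\Sigma$, together with $\Sigma_0$, form the required subsystem.\qed
\end{proof}

For a short system, we now describe the right-hand sides that admit no integer
solution. The description is in the spirit of the small-model property
of~\cite{HKMMZ}. Let $\mathsf M$ be an $h\times d$ integer matrix, with $d\ge1$
and entries of absolute value at most $\nu\ge1$. Its subdeterminants are bounded
by $\Delta=(d\nu)^d$. The \emph{sensitivity theorem} of Cook et al.~\cite{CGST}
(see~\cite[Corollary~17.2a]{Schrijver}) gives the following. If $u$ is an
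integer solution of $\mathsf Mu\ge b$, and $\mathsf Mu'\ge b'$ has an integer
solution, then the latter has one with $\|u-u'\|\le d\Delta(\|b-b'\|+2)$.

Put $\Gamma=3d^2\nu\Delta$. An \emph{obstruction} is a pair $(J,b')$, where $J$
is a set of rows and $b'\in\{-\Gamma,\dots,1\}^J$, such that
$\mathsf M_Ju\ge b'$ has no integer solution. There are at most $(\Gamma+3)^h$
obstructions.

\begin{lemma}
\label{lem:obstruction}
Let $b\in\Z^h$. The system $\mathsf Mu\ge b$ has no integer solution iff
$b_J\ge\mathsf M_Jy+b'$ for some obstruction $(J,b')$ and some $y\in\Z^d$.
\end{lemma}
\begin{proof}
If the condition holds, an integer solution $u$ would give
$\mathsf M_J(u-y)\ge b'$, which is impossible.

Conversely, assume that there is no integer solution, and let $\mathbf 1$ be the
all-ones vector. Let $t\ge1$ be the least integer such that
$\mathsf Mu\ge b-t\mathbf 1$ has an integer solution $y$. It exists because
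$u=0$ is a solution for large $t$. Put $b''=b-(t-1)\mathbf 1-\mathsf My$. Then
$b''\le\mathbf 1$ and $b\ge\mathsf My+b''$. By the choice of $t$, the system
$\mathsf Mu\ge b''$ has no integer solution.

Let $J=\{i\mid b''_i\ge-\Gamma\}$. It remains to show that $(J,b''_J)$ is an
obstruction. Suppose that $\mathsf M_Ju\ge b''_J$ has an integer solution. Since
$0$ solves $\mathsf M_Ju\ge b''_J-\mathbf 1$, the sensitivity theorem gives one
with $\|u\|\le3d\Delta$. Every row $i\notin J$ then has
$\mathsf M_iu\ge-\Gamma>b''_i$. So $\mathsf Mu\ge b''$, a contradiction.\qed
\end{proof}

Finally we go back from linear equations to bag expressions. The
\emph{Steinitz lemma}~\cite{GrS} says that finitely many vectors of
$\mathbb R^h$ with norm at most $\nu$ and sum zero can be ordered so that all
partial sums have norm at most $h\nu$. As Eisenbrand and Weismantel
do~\cite{EW}, we use it to see solutions as walks in a box.

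\begin{lemma}
\label{lem:steinitz}
Let $h,\nu\ge1$. Let $c$ and $c_a$, for $a\in\mathcal A$, be vectors of $\Z^h$
with norm at most $\nu$. The set
$\{x\in\N^{\mathcal A}\mid\sum_a x_ac_a=c\}$ is denoted by a bag expression of
size $|\mathcal A|\cdot2^{O(h^2\log^2(2h\nu))}$.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of integer vectors of norm at most $2h\nu$. For
$\alpha,\beta\in\Omega$, draw an edge labelled $a$ from $\alpha$ to $\beta$ when
$\beta-\alpha=c_a$. Let $R_0(\alpha,\beta)$ be the choice of the labels of these
edges, with $\EMPTY$ added if $\alpha=\beta$. Let $R_{t+1}(\alpha,\beta)$ be the
choice of $R_t(\alpha,\gamma);R_t(\gamma,\beta)$ over all $\gamma\in\Omega$.
Then $R_t(\alpha,\beta)$ denotes the bags of the walks from $\alpha$ to $\beta$
of length at most $2^t$.

Take $t=\lceil\log_2|\Omega|\rceil$, let $R'$ be the choice of all the
$R_t(\alpha,\alpha)$, and let
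\[
R=R_t(0,c)\,;\,R'[0;*].
\]
Each level multiplies the size by $O(|\Omega|)$, and $|\Omega|=(4h\nu+1)^h$, so
$R$ has the announced size. Every bag of $R$ solves the equation.

Conversely, let $x$ be a solution. Apply the Steinitz lemma to $-c$ together
with $x_a$ copies of each $c_a$, and rotate the resulting order so that $-c$
comes last. The new partial sums are differences of old ones, so they lie in
$\Omega$. Hence $x$ is the bag of a walk from $0$ to $c$. This walk decomposes
into a simple path and simple cycles, all of length at most $|\Omega|$.
Therefore $x\in\sem R$.\qed
\end{proof}

\subsection{The Dual Schema}

\begin{proposition}[dual of a triple expression]
\label{prop:dual}
For every triple expression $E$ of size $s$ there is a negation-free shape
expression $\widehat E$ of size $2^{\poly(s)}$ such that, for all graphs,
typings $T$ and nodes $v$,
\[
\overline T,v\vdash\widehat E \quad\text{iff}\quad T,v\not\vdash E.
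\]
It uses only labels $\overline M$ where $M$ is a set of labels that occur in $E$.
\end{proposition}
\begin{proof}
Take the systems of Lemma~\ref{lem:systems}, and let
$\kappa=\lfloor w_d\rfloor+1$ and $h=d^2+d+1$. Let $\Sigma$ range over the
systems, $r$ over $\{0,\dots,\kappa-1\}^d$, and $\Sigma'$ over the subsystems of
$\Sigma$ with at most $h$ inequalities. There are $2^{\poly(s)}$ such triples.
Let $U(\Sigma',r)$ be the set of bags $x$ for which $\Sigma'$ has no solution in
$r+\kappa\Z^d$. A set with profile $x$ fails to match $E$ iff
\begin{equation}
\label{eq:cnf}
\text{for all $\Sigma$ and $r$ there is $\Sigma'$ such that }x\in U(\Sigma',r).
\end{equation}
Indeed, if no system has an integer solution, then (\ref{eq:cnf}) holds by
Lemma~\ref{lem:residue}. If $\Sigma$ has an integer solution $u$, then
(\ref{eq:cnf}) fails for $r=u\bmod\kappa$.

Every right-hand side $b(x)$ is non-decreasing along $\preceq$, so
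$U(\Sigma',r)$ is closed. We show that it has a bag expression of size
$2^{\poly(s)}$. Substituting $r+\kappa u$ for $u$ turns $\Sigma'$ into a system
$\mathsf Mu\ge\mathsf Zx+c$ with at most $h$ rows and entries bounded by
$2^{\poly(s)}$. By Lemma~\ref{lem:obstruction}, $U(\Sigma',r)$ is the union,
over $2^{\poly(s)}$ obstructions $(J,b')$, of the sets
\[
\{x\mid \mathsf Z_Jx-\mathsf M_Jy^++\mathsf M_Jy^--y^0=b'-c_J
\text{ for some }y^+,y^-\in\N^d,\ y^0\in\N^J\}.
\]
To each of these sets we apply Lemma~\ref{lem:steinitz}, with one additional
letter for each coordinate of $y^+$, $y^-$ and $y^0$. We then replace the
additional letters by $\EMPTY$. The choice of the resulting expressions denotes
$U(\Sigma',r)$ and has size $2^{\poly(s)}$.

Lemma~\ref{lem:closed} now gives a triple expression $E_{\Sigma',r}$ that tests
whether $x\in U(\Sigma',r)$. By (\ref{eq:cnf}) we can take
$\widehat E=\AND_{\Sigma,r}\OR_{\Sigma'}E_{\Sigma',r}$.\qed
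\end{proof}

A single schema now serves for both directions of the translation.

\begin{theorem}
\label{thm:upper}
Let $\sch$ be a stratified shapes schema of size $s$ with $m$ labels. There is a
stratified shapes schema $\sch'$ of size $2^{\poly(s)}$ with $2^m+m$ labels,
among which those of $\sch$, such that for every graph $\G$ we have, on the
labels of $\sch$,
\[
\Max(\G,\sch')=\Min(\G,\sch)\qquad\text{and}\qquad\Min(\G,\sch')=\Max(\G,\sch).
\]
\end{theorem}
\begin{proof}
We extend $\widehat{\,\cdot\,}$ to shape expressions. It exchanges $\AND$ with
$\OR$, exchanges a value description with its negation, and maps $\NOT E$ to
$\NOT\widehat E$. By Proposition~\ref{prop:dual}, for every typing $T$,
\begin{equation}
\label{eq:dual}
\overline T,v\vdash\widehat S\quad\text{iff}\quad T,v\not\vdash S.
\end{equation}
The schema $\sch'$ has the following definitions, for
$\emptyset\ne M\subseteq\Lab$ and $L\in\Lab$:
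\[
\overline\emptyset\to\Val,\qquad
\overline M\to\AND_{L'\in M}\widehat{\ddef(L')},\qquad
L\to\NOT\widehat{\ddef(L)}.
\]
Let $\sch$ have strata $1,\dots,k$. We put $\overline\emptyset$ on stratum $0$,
the label $\overline M$ on the highest stratum of a member of $M$, and the
labels of $\Lab$ on stratum $k+1$. This is a stratification, because
$\widehat E$ is negation-free and mentions only sets of labels of $E$.

Let $T$ be the typing of $\G$ by $\sch$ under one semantics, and $T'$ its typing
by $\sch'$ under the other. We show that $T'$ and $\overline T$ agree on stratum
$i$, by induction on $i\le k$. This is clear for $i=0$. For $i\ge1$, let $F$ and
$F'$ be the operators of stratum $i$ in the two schemas, and let $T_{<i}$ be the
part of $T$ below stratum $i$. For a typing $X$ on stratum $i$ of $\sch$, let
$\beta(X)$ be the part of $\overline{T_{<i}\cup X}$ on stratum $i$.

By (\ref{eq:dual}) and the induction hypothesis, $(v,\overline M)$ is in
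$F'(\beta(X))$ iff $T_{<i}\cup X,v\not\vdash\ddef(L)$ for all $L\in M$. For $L$
on stratum $i$ this says that $(v,L)\notin F(X)$. For a lower $L$ it says that
$(v,L)\notin T_{<i}$. Hence
\[
F'(\beta(X))=\beta(F(X)).
\]

Suppose first that $T=\Max(\G,\sch)$. The map $\beta$ sends the full typing to
$\emptyset$. So it sends the iteration of $F$ from the full typing to the
iteration of $F'$ from $\emptyset$, and thus the greatest fixed point of $F$ to
the least fixed point of $F'$.

Suppose next that $T=\Min(\G,\sch)$. Every fixed point of $F'$ is contained in
$\beta(\emptyset)$, because the conjuncts for the lower labels of $M$ force
these labels to be absent from $T$. Hence the iteration of $F'$ from
$\beta(\emptyset)$ lies between the greatest fixed point and the iteration from
the full typing, and so it converges to that fixed point. Thus $\beta$ sends the
least fixed point of $F$ to the greatest fixed point of $F'$. This completes the
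induction.

Finally, for $L\in\Lab$, we have $(v,L)\in T'$ iff
$\overline T,v\not\vdash\widehat{\ddef(L)}$. By (\ref{eq:dual}), and because $T$
is supported, this holds iff $(v,L)\in T$.\qed
\end{proof}

\subsection{On Deterministic Schemas}

Adapting a notion from~\cite{ICDT}, call a triple expression
\emph{deterministic} if any two of its patterns whose property sets intersect
have the same label. Here the usual duality argument applies with little change.

\begin{proposition}
If all triple expressions of $\sch$ are deterministic, then the schema $\sch'$
of Theorem~\ref{thm:upper} can be chosen with size $O(s)$ and $2m+1$ labels.
\end{proposition}
\begin{proof}
Let $E^\circ$ be $E$ with every label replaced by $\overline\emptyset$. By
Lemma~\ref{lem:assign} and determinism, $N$ matches $E$ iff it matches $E^\circ$
and, for every $j$, all triples of $N$ with predicate in $P_j$ have an object
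with label $L_j$. So we can let $\widehat E$ be the disjunction of
$\NOT E^\circ$ and of the expressions
\[
P_j@\overline{\{L_j\}}\,;\,\IRI@\overline\emptyset[0;*]
\qquad (1\le j\le q).
\]
The only negated label is $\overline\emptyset$, which is on stratum $0$, so the
proof of Theorem~\ref{thm:upper} still applies. No definition refers to a label
$\overline M$ with $|M|\ge2$, and we delete these labels.\qed
\end{proof}

\section{Lower Bound on the Number of Labels}
\label{sec:lower}

A translation need not proceed by dualizing. It could, for instance, analyse the
cycles of the graph on its lower strata and use the results under negation. We
show that no method avoids the exponential for $\hard_n$. We treat at the same
time a schema $\hard'_n$ that has neither choices nor nested groups. It has
size $O(n^2)$, defines $\Any$ and $X_0,\dots,X_n$ by the same rules as
$\hard_n$, and has
\[
W\to p@X_0[0;*]\,;\,p@X_1[0;2^n]\,;\,\cdots\,;\,p@X_n[0;2^n].
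\]

Throughout this section $n\ge2$, and $\hard$ is $\hard_n$ or $\hard'_n$, read
under one of the two semantics. The schema $\sch$ is read under the other
semantics. It has strata $1,\dots,k$ and a label equivalent to $W$.

\subsection{Gadgets}

A \emph{gadget} is a graph made of blank nodes, with a distinguished root and a
list of other nodes called holes. Holes have no outgoing triples. If there is a
hole, then the root has no incoming triples. A gadget without holes is
\emph{ground}. We identify gadgets that differ by a renaming of blank nodes,
since no schema can tell them apart.

The \emph{substitution} $C(D_1,\dots,D_l)$ identifies the $j$-th hole of $C$
with the root of a fresh copy of $D_j$. A dot in place of $D_j$ leaves that hole
unfilled. If $C$ has one hole, its \emph{loop} $C^\omega$ is the ground gadget
obtained by identifying the hole with the root. Neither operation merges two
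triples.

Given a schema and a semantics, the \emph{type} of a node is its set of labels.
It depends only on the part of the graph reachable from the node. For a ground
gadget $g$, let $\tp(g)$ be the type of the root. We write $\tau\equiv_i\tau'$
if the two types agree on all strata up to $i$. We write
$\tau\sqsubseteq_i\tau'$ if $\tau\equiv_{i-1}\tau'$ and every label of $\tau$ on
stratum $i$ is in $\tau'$. The next lemma is a form of Beki\'c's principle
(see~\cite{AN}).

\begin{lemma}
\label{lem:gadgets}
The following hold for every stratified schema, under either semantics.
\begin{enumerate}
\item[(a)] If $\tp(g_j)\sqsubseteq_i\tp(g'_j)$ for all $j$, then the types
$\tau$ and $\tau'$ of any node of $C$ in $C(g_1,\dots,g_l)$ and in
$C(g'_1,\dots,g'_l)$ satisfy $\tau\sqsubseteq_i\tau'$. The same holds for
$\equiv_i$.
\item[(b)] $\tp(C(C^\omega))=\tp(C^\omega)$.
\item[(c)] Let $\tp(C(g))\equiv_i\tp(g)$ and $\tp(g)\equiv_{i-1}\tp(C^\omega)$.
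Then $\tp(g)\sqsubseteq_i\tp(C^\omega)$ under the maximal semantics, and
$\tp(C^\omega)\sqsubseteq_i\tp(g)$ under the minimal one.
\end{enumerate}
\end{lemma}
\begin{proof}
To \emph{pin} a node to a set of labels is to modify the operator of every
stratum so that, at this node, it always returns the prescribed labels of that
stratum. We first check, by induction on the strata, that pinning nodes to their
own types does not change the typing. Let $F$ be the operator and $F^\circ$ its
pinned version, and let $X$ and $Y$ be their greatest fixed points. As
$F^\circ(X)=X$, we have $X\subseteq Y$. At unpinned nodes $Y$ agrees with
$F(Y)$. At pinned nodes it agrees with $X=F(X)\subseteq F(Y)$. So
$Y\subseteq F(Y)$, and therefore $Y\subseteq X$. For least fixed points, reverse
all the inclusions.

Consequently, the nodes of $C$ have the same types in $C(g_1,\dots,g_l)$ as in
$C$ with its holes pinned to the $\tp(g_j)$. Enlarging the pins on stratum $i$
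leaves the lower strata unchanged and enlarges the operator of stratum $i$,
hence also its extremal fixed points. This proves (a).

Now let $C$ have one hole, and let $T_\tau$ be the typing of $C^\omega$ with its
root pinned to $\tau$. Compare it with the typing of $C$ with its hole pinned to
$\tau$. No triple enters the root of $C$, so the two typings agree on the nodes
other than the root and the hole. Moreover, the root of $C$ receives exactly the
labels whose definitions the root of $C^\omega$ satisfies under $T_\tau$.

For $\tau=\tp(C^\omega)$, the typing $T_\tau$ is the actual typing of
$C^\omega$. It is supported, which gives (b). For $\tau=\tp(g)$, the second
hypothesis of (c) shows that $T_\tau$ agrees with the actual typing below
stratum $i$. The first shows that its part on stratum $i$ is a fixed point of
the unpinned operator. That part lies between the least and the greatest fixed
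point, which gives (c).\qed
\end{proof}

From now on, types refer to $\sch$ unless stated otherwise. The \emph{value}
$\val(g)$ of a ground gadget is $1$ if its root has shape $W$ in $\hard$, and
$0$ otherwise. A gadget $C$ \emph{computes} a Boolean function $\varphi$ if
$\val(C(g_1,\dots,g_l))=\varphi(\val(g_1),\dots,\val(g_l))$ for all ground
$g_1,\dots,g_l$.

Let $r=2^n$. We build a gadget $Q$ with holes $x_j$ and $y_{t,j}$, for $j\in[n]$
and $t\in[r]$, that computes
\begin{equation}
\label{eq:gate}
\bigwedge_{t\in[r]}\ \bigvee_{j\in[n]}(x_j\wedge y_{t,j}).
\end{equation}
It has a root $\rho$, nodes $c_1,\dots,c_r$, and the triples $(\rho,p,c_t)$ and
$(c_t,a_j,y_{t,j})$. Thus $c_t$ has shape $X_j$ iff $y_{t,j}$ has shape $W$. The
rest of $Q$ depends on $\hard$.
\begin{itemize}
\item For $\hard_n$ we add the triples $(\rho,a_j,x_j)$. Then (\ref{eq:gate})
restates the definition of $W$ at $\rho$.
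\item For $\hard'_n$ we add a node $\lambda$ that has no outgoing triples and is
not a hole, so it has shape $W$. For each $j\in[n]$ we add $r$ nodes $v$, with
triples $(\rho,p,v)$, $(v,a_j,\lambda)$ and $(v,a_0,x_j)$. If $x_j$ lacks shape
$W$, these nodes must fill the pattern $p@X_j[0;r]$. Otherwise they can all go
to $p@X_0[0;*]$, which leaves room for every $c_t$. No $c_t$ has shape $X_0$, so
$Q$ computes (\ref{eq:gate}).
\end{itemize}

We also need constants. Let $\mathit{Zero}$ be a single node with an $a_0$-loop.
For $\hard_n$, let $\mathit{One}$ be a root with one $a_j$-triple for each
$j\in[n]$. For $\hard'_n$, let it be a path of two triples, with predicates $p$
and then $a_0$. These ground gadgets have values $0$ and $1$.

Filling holes of $Q$ with constants gives gadgets $\mathit{And}$ and
$\mathit{Or}$ that compute binary conjunction and disjunction. For the first we
keep the holes $x_1$ and $y_{1,1}$, and for the second $x_1$ and $x_2$. In both,
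the other $x_j$ receive $\mathit{Zero}$ and the other $y_{t,j}$ receive
$\mathit{One}$.

\subsection{Hiding the Lower Strata}

A \emph{wire} is a gadget with one hole that computes the identity, such as
$\mathit{And}(\mathit{One},\cdot)$. A wire preserves values, but it may erase
other information that $\sch$ has collected. We shall put a wire on top of every
gate, chosen to erase as much as possible.

\begin{definition}[family, hidden strata]
For a wire $D$, let $\Fam(D)$ be the least set of gadgets that contains
$D(\mathit{Zero})$, $D(\mathit{One})$, $D(\mathit{And})$, $D(\mathit{Or})$ and
$D(Q)$, and is closed under substitution and loops. The wire $D$ \emph{hides $i$
strata} if the types of all ground members of $\Fam(D)$ are
$\equiv_i$-equivalent.
\end{definition}

Every wire hides $0$ strata. No wire hides $k$ strata, because $\sch$
distinguishes $D(\mathit{Zero})$ from $D(\mathit{One})$. We fix a wire $D$ that
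hides the largest possible number of strata, and call this number $i-1$. The
following proposition is the core of the lower bound. It says that stratum $i$
has to record failure rather than success.

\begin{proposition}
\label{prop:reversal}
The family $\Fam(D)$ has the following two properties.
\begin{enumerate}
\item[(1)] It has ground members $\mathbf f$ and $\mathbf t$, of values $0$ and
$1$, with $\tp(\mathbf t)\sqsubseteq_i\tp(\mathbf f)$.
\item[(2)] It has no ground members $g_0$ and $g_1$, of values $0$ and $1$, with
$\tp(g_0)\sqsubseteq_i\tp(g_1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In this proof, ``member'' means member of $\Fam(D)$, and types of $\sch$ are
restricted to the strata up to $i$. Let $\Theta$ be the finite set of types of
ground members. On $\Theta$ the relation $\sqsubseteq_i$ is inclusion. By
Lemma~\ref{lem:gadgets}(a), a member $C$ with $l$ holes induces a monotone map
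$[C]:\Theta^l\to\Theta$.

\smallskip\noindent\emph{A wire with minimal image.}
Some members are wires, for instance $D(\mathit{And}(D(\mathit{One}),\cdot))$.
Among them choose $e$ such that $I=[e](\Theta)$ has the fewest elements.
Replacing $e$ by a power of itself does not change $I$. So we may assume that
$e$ acts idempotently, both on $\Theta$ and on the $\hard$-types of ground
gadgets. Then $I$ is the set of fixed points of $[e]$. If a member $C$ is a
wire, then so is $e(C(e))$, whose image is contained in $I$ and therefore equals
$I$. Hence $[e]\circ[C]$ is a monotone permutation of $I$.

\smallskip\noindent\emph{The loop of that wire.}
Let $o=\tp(e^\omega)$. By Lemma~\ref{lem:gadgets}(b), $o\in I$. We apply
Lemma~\ref{lem:gadgets}(c) with $C=e$ in two ways. In $\sch$, we take for $g$
any ground member whose type is in $I$. In $\hard$, which has a single stratum,
we take $g=e(\mathit{Zero})$ or $g=e(\mathit{One})$. As the two schemas are read
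under opposite semantics, one of the following holds.
\begin{itemize}
\item[(A)] $\sch$ is read maximally, $o$ is the greatest element of $I$, and
$\val(e^\omega)=0$.
\item[(B)] $\sch$ is read minimally, $o$ is the least element of $I$, and
$\val(e^\omega)=1$.
\end{itemize}
In both cases every monotone permutation of $I$ fixes $o$.

\smallskip\noindent\emph{Claim.}
If a ground member $g'$ has type $o$, then $\tp(e(g))=o$ for every ground member
$g$ with $\val(g)=\val(g')$.

To see this, let $O$ be $D(\mathit{Or})$ if the common value is $0$, and
$D(\mathit{And})$ if it is $1$. Let $\sigma=\tp(e(g))$, which is in $I$. Both
$O(e(g),\cdot)$ and $O(\cdot,g')$ are members and wires. The first gives
$[e]([O](\sigma,o))=o$. The second shows that $\tau\mapsto[e]([O](\tau,o))$ is a
permutation of $I$ that fixes $o$. Hence $\sigma=o$, which proves the claim.

\smallskip\noindent\emph{The type $o$ determines the value.}
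We show that for all ground members $g$,
\begin{equation}
\label{eq:detect}
\tp(e(g))=o\quad\text{iff}\quad\val(g)=\val(e^\omega).
\end{equation}
The ``if'' direction is the claim with $g'=e^\omega$. Suppose that
$\tp(e(g))=o$ for some $g$ of the other value. The claim with $g'=e(g)$ then
covers all remaining ground members, so $I=\{o\}$.

Consider the wire $e(D)$. We have $\Fam(e(D))\subseteq\Fam(D)$. By induction on
its construction, every gadget of $\Fam(e(D))$ has the form $e(C)$ or
$(e(C))^\omega$ with $C\in\Fam(D)$. By Lemma~\ref{lem:gadgets}(b),
$(e(C))^\omega$ has the same type as $e(C((e(C))^\omega))$. So every ground
gadget of $\Fam(e(D))$ has its type in $I=\{o\}$. Then $e(D)$ hides $i$ strata,
which contradicts the choice of $D$. This proves (\ref{eq:detect}).

\smallskip\noindent\emph{The two properties.}
For (1), take $\mathbf f=e^\omega$ and $\mathbf t=e(D(\mathit{One}))$ in case
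(A), and $\mathbf t=e^\omega$ and $\mathbf f=e(D(\mathit{Zero}))$ in case (B).
For (2), suppose that $\tp(g_0)\subseteq\tp(g_1)$. Then
$\tp(e(g_0))\subseteq\tp(e(g_1))$, and both types are in $I$. By
(\ref{eq:detect}), in case (A) the first is the greatest element $o$, and in
case (B) the second is the least element $o$. Either way both are equal to $o$,
which contradicts (\ref{eq:detect}).\qed
\end{proof}

\subsection{Counting Labels}

We can now turn the observation of the introductory example, that a pattern
tests only one label, into a proof.

\begin{theorem}
\label{thm:lower}
Let $n\ge2$, and read $\hard_n$ or $\hard'_n$ under one of the two semantics.
Let $\sch$ be a stratified shapes schema, without inverse properties, that has a
label equivalent to $W$ under the other semantics. Then every stratification of
$\sch$ has a stratum with at least $2^n-1$ labels.
\end{theorem}
\begin{proof}
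Take $D$, $i$, $\mathbf f$ and $\mathbf t$ as above. For $U\subseteq[n]$,
consider a blank node with exactly one $a_j$-triple for each $j\in[n]$, leading
to a copy of $\mathbf t$ if $j\in U$ and to a copy of $\mathbf f$ otherwise. Let
$\theta(U)$ be its type, restricted to the strata up to $i$. By
Proposition~\ref{prop:reversal}(1) and Lemma~\ref{lem:gadgets}(a), all the
$\theta(U)$ agree below stratum $i$, and
\begin{equation}
\label{eq:bottom}
\theta([n])\subseteq\theta(U)\quad\text{for all }U\subseteq[n].
\end{equation}

We claim that for every $U\ne[n]$ there is a label $\ell_U\in\theta(U)$ that
belongs to no $\theta(U')$ with $U'\not\subseteq U$. The theorem follows from
this claim. Indeed, $\ell_U\notin\theta([n])$, so $\ell_U$ is on stratum $i$.
Moreover, $\ell_U=\ell_{U'}$ implies both $U'\subseteq U$ and $U\subseteq U'$,
so these $2^n-1$ labels are distinct.

Suppose that the claim fails for $U$, and let $B=[n]\setminus U$. Let
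$U_1,\dots,U_r$ list all the subsets of $[n]$ that meet $B$, with repetitions as
needed. Then
\begin{equation}
\label{eq:cover}
\theta(U)\subseteq\theta(U_1)\cup\dots\cup\theta(U_r).
\end{equation}
We fill the holes of $Q$ with $\mathbf t$ and $\mathbf f$ in two ways, and call
the results $g_0$ and $g_1$. In both, $x_j$ receives $\mathbf t$ iff $j\in B$.
\begin{itemize}
\item In $g_1$, the hole $y_{t,j}$ receives $\mathbf t$ iff $j\in U_t$. So $c_t$
has type $\theta(U_t)$.
\item In $g_0$, the hole $y_{1,j}$ receives $\mathbf t$ iff $j\in U$, and all
the other $y_{t,j}$ receive $\mathbf t$. So $c_1$ has type $\theta(U)$, and the
other $c_t$ have type $\theta([n])$.
\end{itemize}
By (\ref{eq:gate}), $\val(g_0)=0$ and $\val(g_1)=1$.

Let $E$ be a triple expression over the strata up to $i$ that the root of $g_0$
satisfies. Take an assignment of its triples to patterns, as in
Lemma~\ref{lem:assign}. The triple $(\rho,p,c_1)$ is assigned to a pattern
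$P@\ell$ with $\ell\in\theta(U)$. By (\ref{eq:cover}), $\ell\in\theta(U_t)$ for
some $t$. In $g_1$, assign $(\rho,p,c_t)$ to that pattern. Assign the other
$r-1$ triples $(\rho,p,c_{t'})$, in any order, to the patterns used for
$c_2,\dots,c_r$ in $g_0$. This is allowed by (\ref{eq:bottom}). The remaining
triples of the root have objects with the same types in $g_0$ and $g_1$, and
they keep their patterns. The bag of patterns is unchanged, so the root of $g_1$
satisfies $E$.

By Lemma~\ref{lem:gadgets}(a), each node of $Q$ has the same labels below
stratum $i$ in $g_0$ and in $g_1$. So the two roots agree on the triple
expressions that occur negated in definitions of stratum $i$. They also agree on
value descriptions, as both are blank. Hence every definition of stratum $i$
satisfied by the root of $g_0$ is satisfied by the root of $g_1$. The typings
are supported, so $\tp(g_0)\sqsubseteq_i\tp(g_1)$, and therefore
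$\tp(D(g_0))\sqsubseteq_i\tp(D(g_1))$. But $D(g_0)$ and $D(g_1)$ are ground
members of $\Fam(D)$ with values $0$ and $1$. This contradicts
Proposition~\ref{prop:reversal}(2).\qed
\end{proof}

The schema $\hard_n$ has $n+2$ labels and size $O(n)$. Together with
Theorem~\ref{thm:upper}, this answers our question.

\begin{corollary}
For stratified shapes schemas without inverse properties, and in each direction
between the two semantics, the worst-case number of labels needed to translate a
schema with $m\ge4$ labels is between $2^{m-2}-1$ and $2^m+m$. The worst-case
size needed to translate a schema of size at most $s$ is between
$2^{\Omega(s)}$ and $2^{\poly(s)}$.
\end{corollary}

\section{Conclusion}
\label{sec:concl}

For stratified shapes schemas, the choice between the maximal and the minimal
solution does not affect which shapes can be defined, but it can change the size
of a schema by one exponential, in either direction. The cost comes from triple
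expressions that use one property with several labels, and it disappears for
deterministic ones. An option to mark a group of recursive shapes as minimal
would therefore be more than a notational convenience: in general it cannot be
compiled into the present language at polynomial cost.

Two questions remain open. We have determined the number of labels up to a
constant factor, but the size only up to the polynomial in the exponent, and we
do not know whether $2^{O(s)}$ suffices. Also, ShEx~2.0 has inverse properties,
which shapes schemas omit. Our lower bound uses the fact that the type of a node
depends only on what is reachable from it, so it does not cover translations
that use them.

\end{document}
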